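# Necessary and Sufficient Conditions for Extrema with Pfaff Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minima along regular curves subject to Pfaff equations and integral Pfaff inequalities whose active forms are linearly independent. The paper has three aims:

- to determine exactly the constraints and multipliers for which the second order sufficient Kuhn-Tucker condition is also necessary, along $C^1$ or $C^2$ curves, both for $C^2$ objectives and for smooth data;
- to prove that, along the regular $C^1$ integral curves of a smooth Pfaff system, this condition characterizes the minima of all smooth functions with nonzero differential iff the degree of nonholonomy is at most three;
- to replace velocity constraints by equivalent point constraints, for $C^1$ curves, continuous objectives and degree of nonholonomy two.

**Mathematics Subject Classification:** 90C46, 90C30, 58A17

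**Key words:** nonholonomic constraints, selector of curves, second order conditions, Goh condition

## 1 Extremum constrained by Pfaff equations and inequalities

Consider $C^1$ Pfaff forms $\omega^a=\sum_j\omega^a_jdx^j$, $a=\overline{1,p}$, on an open set $D\subset\mathbf R^n$. As in Udrişte, Dogaru, Ferrara and Ţevy [1], each form comes with two disjoint sets $S_a$, $bS_a$. It imposes nothing at points of $S_a$, restricts the curves issuing from points of $bS_a$, and excludes all other points.

We fix a point $x_0$ which is not excluded. The *active* forms, those with $x_0\in bS_a$, are numbered $1,\dots,q$. Their indices are split into a set $I$ (inequalities) and a set $J$ (equations). **Throughout, $\omega^1(x_0),\dots,\omega^q(x_0)$ are linearly independent.** Smooth means $C^\infty$.

**1.1. Definition.** For $k=1,2$, the selector $\hat\Gamma_k$ consists of the $C^k$ curves $\alpha:[0,\tau)\to D$ with $\alpha(0)=x_0$, $\alpha'(0)\ne0$, such that, for small $t$,
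$$\int_0^t\omega^a(\alpha')\,ds\ge0\quad(a\in I),\qquad\int_0^t\omega^a(\alpha')\,ds=0\quad(a\in J).$$
We call $x_0$ a *$\hat\Gamma_k$-minimum point* of $f:D\to\mathbf R$ if each $\alpha\in\hat\Gamma_k$ satisfies $f(\alpha(t))\ge f(x_0)$ on some interval $[0,\varepsilon_\alpha)$.

Put
$$K=\{u\mid\omega^a(x_0)u\ge0\ (a\in I),\ \omega^a(x_0)u=0\ (a\in J)\},\quad H=K\cap(-K),\quad V=K-K.$$
Let $\lambda\in\mathbf R^q$, with $\lambda_a\ge0$ for $a\in I$, and put
$$\xi=\sum_a\lambda_a\omega^a(x_0),\qquad C=K\cap\ker\xi,\qquad\Omega=-\sum_a\lambda_a\,d\omega^a(x_0).$$
If $f\in C^2$ and $df(x_0)=\xi$, we call $\lambda$ the *multiplier* of $f$ and set
$$Q(u)=d^2f(x_0)(u,u)-\sum_{a,j,k}\lambda_a\frac{\partial\omega^a_j}{\partial x^k}(x_0)u^ju^k.$$
Our starting point is the following result.

**1.2. Theorem.** ([1], Theorems 2.1 and 2.4) *Let $J=\emptyset$ and $f\in C^2$. At a $\hat\Gamma_1$-minimum point, $f$ has a multiplier. If $f$ has a multiplier and $Q$ is positive definite on $\bigcap_{\lambda_a>0}\ker\omega^a(x_0)$, then $x_0$ is a $\hat\Gamma_2$-minimum point.*

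We use the weaker hypothesis customary in nonlinear programming,
$$Q(v)>0\quad\text{for all }v\in C\setminus\{0\},\tag{S}$$
and ask when it is also necessary.

**1.3. Definition.** Fix the constraints and $\lambda$. The *gap set* $Z_k^r$ consists of the vectors $v\in C\setminus\{0\}$ for which some $f\in C^r$ with multiplier $\lambda$ has a $\hat\Gamma_k$-minimum at $x_0$ and $Q(v)=0$.

By Proposition 2.2 below, (S) is necessary and sufficient for all $C^r$ functions with multiplier $\lambda$ iff $Z^r_k=\emptyset$. We determine $Z_1^2$, $Z_2^2$ and, for smooth forms, $Z_1^\infty$, $Z_2^\infty$. For exact forms each of these sets is all of $C\setminus\{0\}$, so the closing of the gap has no classical counterpart.

**Remark.** The theory of [1] was continued in [2], [3]. To our knowledge the gap sets have not been determined before. Several of our tools have antecedents:

- The vanishing of brackets along singular extremals is Goh's condition [4]. See [5] for state constraints and [6] for third order.
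- The matrix of second Lie derivatives is used by Soravia [7] to reach a target along trajectories which may have corners.
- The expansion in Lemma 2.1 is that of Chen and Fliess, and sign reversal is a familiar device in controllability [8].
- Lemma 2.3 adapts the idea of passing a curve through a sequence of points [9].
- Section 5 uses the mechanism behind the pliability of step two structures [10], [11].

## 2 Development of admissible curves

Choose affine coordinates with $x_0=0$ and $\omega^a(0)=dx^a$, $a\le q$. For $u\in\mathbf R^n$, let $X_u$ be the $C^1$ vector field near $0$ on which the coframe $\sigma=(\omega^1,\dots,\omega^q,dx^{q+1},\dots,dx^n)$ takes the constant value $u$.

A *path* is a Lipschitz map $\gamma:[0,T]\to\mathbf R^n$ with $\gamma(0)=0$. If its length $L$ is small, it has a *lift* $\alpha$, defined by $\alpha'=X_{\gamma'}(\alpha)$, $\alpha(0)=0$. We write $\mathcal E(\gamma)=\alpha(T)$. Since $\gamma(t)=\int_0^t\sigma(\alpha')ds$, the germs of curves in $\hat\Gamma_k$ are exactly the lifts of the $C^k$ paths in $K$ with $\gamma'(0)\ne0$. Moreover $\alpha'(0)=\gamma'(0)$.

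The letter $c$ denotes constants independent of the path.

**2.1. Lemma.** *If $f\in C^2$ has multiplier $\lambda$, then*
$$f(\mathcal E(\gamma))-f(0)=\xi(\gamma(T))+\tfrac12Q(\gamma(T))+\tfrac12\int_0^T\Omega(\gamma,\gamma')dt+r(\gamma),\tag1$$
*where $|r(\gamma)|\le\rho(L)L^2$ for a continuous nondecreasing function $\rho$ with $\rho(0)=0$. For smooth data, $r(\gamma)=\Psi(\gamma)+O(L^4)$, where*
$$\Psi(\gamma)=\int_0^T\Theta(\gamma,\gamma',\gamma(T)-\gamma)dt,\qquad\Theta(u,w,z)=X_uX_wX_zf(0).$$

**Proof.** The form $\theta=df-\sum\lambda_a\omega^a$ vanishes at $0$, and $X_wf-\theta(X_w)$ is constant. Hence
$$X_uX_wf(0)=(\partial_u\theta)(0)(w)=Q(u,w)+\tfrac12\Omega(u,w),\tag2$$
where $Q(u,w)$ is the polar form of $Q$. Apply the identity $g(\alpha(t))=g(0)+\int_0^tX_{\gamma'}g(\alpha)ds$ to $f$ and then to the functions $X_wf$. The continuity of $X_uX_wf$ gives (1). For smooth data, one more application produces
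$$\int_{0<t_1<t_2<t_3<T}\Theta(\gamma'(t_1),\gamma'(t_2),\gamma'(t_3))\,dt_1dt_2dt_3=\Psi(\gamma),$$
with error $O(L^4)$. ∎

The last formula shows that, for paths of length at most $L$,
$$|\Psi(\gamma)-\Psi(\tilde\gamma)|\le cL^2\int|\gamma'-\tilde\gamma'|dt.\tag3$$

A polynomial with multiplier $\lambda$ can have any prescribed $Q$. For $v\ne0$, adding a multiple of $\langle x,v\rangle^3$ gives $\Theta(v,v,v)$ any prescribed value, without changing $\lambda$ or $Q$.

**2.2. Proposition.** *Let $f\in C^2$. At a $\hat\Gamma_2$-minimum point, $f$ has a multiplier and $Q\ge0$ on $C$. Conversely, let $f$ have a multiplier, and let $\alpha\in\hat\Gamma_1$, $u=\alpha'(0)$. If $u\notin C$ or $Q(u)>0$, then $f(\alpha(t))>f(0)$ for small $t>0$. In particular, (S) implies a $\hat\Gamma_1$-minimum.*

**Proof.** At a minimum, the lifts of the rays $tu$, $u\in K$, give $df(0)\ge0$ on $K$. This is the existence of a multiplier. Along any $\alpha\in\hat\Gamma_1$, formula (1) reads
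$$f(\alpha(t))-f(0)=\xi(\gamma(t))+\tfrac12Q(u)t^2+o(t^2),\qquad0\le\xi(\gamma(t))=t\xi(u)+o(t).$$
This gives $Q\ge0$ on $C$, by taking rays in $C$, and it gives the converse. ∎

The interval in Definition 1.1 depends on the curve. The next lemma provides a uniform interval.

**2.3. Lemma.** *Let $0$ be a $\hat\Gamma_1$-minimum point of a continuous function $f$, and let $v\in K\setminus\{0\}$. There is $\varepsilon>0$ such that $f(\mathcal E(\gamma))\ge f(0)$ for every path $\gamma:[0,T]\to K$ with $T\le\varepsilon$ and $|\gamma'-v|\le\varepsilon$ a.e.*

**Proof.** Suppose not. For each $j$ there are then paths $\gamma_j:[0,T_j]\to K$, with $T_j$ as small as we wish, such that
$$|\gamma_j'-v|\le2^{-j},\qquad f(\mathcal E(\gamma_j|_{[0,T_j]}))<f(0).$$
Extend $\gamma_j$ to $[0,\infty)$ with velocity $v$, and replace it by $\delta^{-1}\int_1^{1+\delta}\gamma_j(st)s^{-1}ds$. This path lies in $K$. Its derivative $(\gamma_j(t+\delta t)-\gamma_j(t))/(\delta t)$ is continuous for $t>0$, obeys the same bound, and tends to $\gamma_j'$ in $L^1[0,T_j]$ as $\delta\to0$. By Gronwall's inequality, the strict inequality survives for small $\delta$. So we may assume that $\gamma_j$ is $C^1$ for $t>0$.

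Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Choose the paths successively, with $T_1$ small and $2T_{j+1}<T_j$. Set $\gamma(0)=0$ and
$$\gamma(t)=\gamma_{j+1}(t)+\chi(t/T_{j+1})(\gamma_j(t)-\gamma_{j+1}(t)),\qquad T_{j+1}\le t\le T_j.$$
This path lies in the convex cone $K$. Since $|\gamma_j-\gamma_{j+1}|\le2^{1-j}t$, we have $|\gamma'-v|\le c2^{-j}$ on $[T_{j+1},T_j]$. Hence $\gamma$ is $C^1$, $\gamma'(0)=v$, and its lift $\alpha$ belongs to $\hat\Gamma_1$.

At time $2T_{j+1}$, the lifts of $\gamma$ and $\gamma_j$ are within $cT_{j+1}$ of $0$. On $[2T_{j+1},T_j]$ they solve the same differential equation. Their distance at time $T_j$ is therefore at most $cT_{j+1}$. If at each step $T_{j+1}$ is chosen small enough, then $f(\alpha(T_j))<f(0)$ for all $j$, a contradiction. ∎

A *loop* is a path $y:[0,1]\to\mathbf R^n$ with $y(1)=0$. After rescaling time, Lemma 2.3 gives
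$$f\big(\mathcal E(s(tv+y))\big)\ge f(0)\quad\text{for }0<s\le\varepsilon\text{ and loops }y\text{ in }K\text{ with }|y'|\le\varepsilon.\tag4$$
For a skew bilinear form $\beta$, integration by parts yields
$$\int_0^1\beta(tv+y,v+y')dt=2\int_0^1\beta(y,v)dt+\int_0^1\beta(y,y')dt.\tag5$$
For the triangular loop $0\to w_1\to w_2\to0$, the last integral equals $\beta(w_1,w_2)$.

## 3 Extremum along regular $C^1$ curves

**3.1. Definition.** A skew bilinear form $\beta$ has *property (G)* at $v\in K$ if $\beta(w,v)\ge0$ for all $w\in K$, and $\beta$ vanishes on pairs of vectors from the face
$$F(\beta,v)=\{w\in K\mid\beta(w,v)=0\}.$$

Suppose this holds, and put $\ell=\beta(\cdot,v)$. On $V$ we have $\ell(u)=\sum_{a\in I}\ell_au^a$ with $\ell_a\ge0$, so $H\subset F(\beta,v)$. The *associated projection* $P$ keeps the coordinates $u^a$ with $\ell_a>0$ and annuls the others. Then $V\cap\ker P$ is the span of $F(\beta,v)$, $Pv=0$, and
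$$|Pu|\le c\,\ell(u)=c\,\ell(Pu),\qquad u\in K.\tag6$$
Since $\beta$ vanishes on $V\cap\ker P$, every path $y$ in $V$ satisfies
$$\beta(y,y')=\frac d{dt}\beta(y,Py)+\beta(Py,2y'-Py').\tag7$$

In all constructions below we normalize $|v|=1$ and write $u^\perp=u-\langle u,v\rangle v$.

**3.2. Theorem.** *A vector $v\in C\setminus\{0\}$ belongs to $Z_1^2$ iff*

*a) $v\notin H$ and $\Omega$ has property (G) at $v$, or*

*b) $v\in H$ and $\Omega|_V=0$.*

*For smooth forms, $Z_1^\infty\setminus H=Z_1^2\setminus H$.*

**Proof.** *Necessity.* Let $f$ have a $\hat\Gamma_1$-minimum with $Q(v)=0$. Let $y$ be a loop in $K$. Apply (4) to $\delta y$, with $\delta>0$ small, divide by $s^2$ and let $s\to0$. By (1) and (5),
$$2\delta\int_0^1\Omega(y,v)dt+\delta^2\int_0^1\Omega(y,y')dt\ge0.$$
The loop $t(1-t)w$ gives $\Omega(w,v)\ge0$ for $w\in K$. Triangles in $F(\Omega,v)$, taken with both orientations, give the rest of (G). If $v\in H$, the same applies to $-v$. Then $F(\Omega,v)=K$, so $\Omega|_V=0$.

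*Sufficiency.* Let $P$ and $\ell$ be associated with $\Omega$. In case b), $P=0$ and $\ell|_V=0$. Take a polynomial $f_0$ with multiplier $\lambda$ and
$$Q(u)=\Omega(Pu,u)+M|u^\perp|^2.$$
For $u=\tau v+u^\perp\in K$ we have
$$\Omega(Pu,u)=\tau\ell(u)+\Omega(Pu^\perp,u^\perp),\qquad0\le\ell(u)\le c|u^\perp|.$$
In case a), $v^a>0$ for some $a\in I$, and $u^a\ge0$ forces $\tau\ge-c|u^\perp|$. So in both cases $Q(u)\ge|u^\perp|^2$ on $K$, for $M$ large. By Proposition 2.2, only curves with $\alpha'(0)\in\mathbf Rv$ remain to be examined.

In case b), $\Omega(\gamma,\gamma')=0$. In case a), $\gamma'(0)=\tau v$ with $\tau>0$, and (6) gives, for small $t$,
$$\Omega(P\gamma,2\gamma'-P\gamma')=2\tau\ell(\gamma)+o(|P\gamma|)\ge0.$$
By (7), in both cases
$$Q(\gamma(t))+\int_0^t\Omega(\gamma,\gamma')ds\ge M|\gamma(t)^\perp|^2\ge0.$$
For small $t$ we have $L\le2|\alpha(t)|$, so (1) yields
$$f_0(\alpha(t))-f_0(0)\ge-4\rho(2|\alpha(t)|)\,|\alpha(t)|^2.$$

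Define $h$ by $h(0)=h'(0)=0$, $h''(s)=32\rho(4s)$. Then $h(s)\ge4\rho(2s)s^2$, and $h(|x|)$ is a $C^2$ function with zero 2-jet at $0$. Thus $f=f_0+h(|x|)$ has a $\hat\Gamma_1$-minimum and $Q(v)=0$.

For smooth forms the remainder is $O(L^3)$. In case a) we may then take $f=f_0+M'\langle x,v\rangle^3$, with $M'$ large. ∎

For smooth data and $v\in H$, a third order obstruction appears. Put
$$R(u,w,z)=\xi\big([X_u,[X_w,X_z]](0)\big).$$

**3.3. Theorem.** *Let the forms be smooth and $v\in H\setminus\{0\}$. Then $v\in Z_1^\infty$ iff $\Omega|_V=0$ and there is a linear form $\mu$ on $\mathbf R^n$, vanishing on $C$, such that:*

*i) the skew forms $m_0(u,w)=\mu([X_u,X_w](0))$ and $m_1(u,w)=m_0(u,w)+R(v,u,w)$ have property (G) at $v$;*

*ii) $R$ vanishes on triples of vectors from $F=F(m_0,v)\cap F(m_1,v)$.*

**Proof.** *Step 1: the cubic term.* Let $f$ be smooth, with multiplier $\lambda$, and take $\mu=d(X_vf)(0)$. Then
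$$m_0(u,w)=\Theta(u,w,v)-\Theta(w,u,v),\qquad m_1(u,w)=\Theta(v,u,w)-\Theta(v,w,u).$$
Put $m_t=(1-t)m_0+tm_1$. We claim that every loop $y$ satisfies
$$\Psi(\pm tv+y)=\pm\tfrac16\Theta(v,v,v)+\Psi_1(y)\pm\Psi_2(y)+\Psi_3(y),\tag8$$
where
$$\Psi_1=\int_0^1m_t(y,v)dt,\quad\Psi_2=\frac12\int_0^1[m_t(y,y')+R(y,y,v)]dt,\quad\Psi_3=\frac13\int_0^1R(y,y,y')dt.$$
Indeed, the parts of $\Theta(tv+y,v+y',(1-t)v-y)$ of degrees $1,2,3$ in $y$ are
$$(1-t)\Theta(y,v,v)+t(1-t)\Theta(v,y',v)-t\Theta(v,v,y),$$
$$(1-t)\Theta(y,y',v)-\Theta(y,v,y)-t\Theta(v,y',y),\qquad-\Theta(y,y',y).$$
The first integrates by parts to $\Psi_1$. The second integrates to $\Psi_2$, because
$$2\Theta(y,y',v)=\tfrac d{dt}\Theta(y,y,v)+m_0(y,y'),\qquad2\Theta(v,y',y)=\tfrac d{dt}\Theta(v,y,y)-m_1(y,y'),$$
$$R(y,y,z)=\Theta(y,y,z)-2\Theta(y,z,y)+\Theta(z,y,y).$$
For the third, use the last identity with $z=y'$, together with $\int_0^1\frac d{dt}\Theta(y,y,y)dt=0$. The signs in (8) record the degree in $v$.

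*Step 2: necessity.* Suppose $f$ has a $\hat\Gamma_1$-minimum and $Q(v)=0$. Theorem 3.2 gives $\Omega|_V=0$. For $u\in C$ we have $Q(u+\tau v)\ge0$ for all real $\tau$. By (2), $\mu(u)=Q(u,v)=0$.

Apply (4) to $v$ and to $-v$. The terms of orders one and two in (1) vanish. So both expressions (8) are nonnegative for all loops in $K$ with small derivative. Taking $y=0$ gives $\Theta(v,v,v)=0$. Replacing $y$ by $\delta y$, $\delta\to0$, gives $\Psi_1\ge0$. The loops $\eta(t)w$, with $\eta\ge0$ and $w\in K$, then show that $m_t(w,v)\ge0$ for all $t\in[0,1]$.

Let $\Delta$ be the triangular loop with vertices $0,w_1,w_2\in F(m_0,v)$. Take $y(t)=\delta\tau\Delta(t/\tau)$ on $[0,\tau]$ and $y=0$ afterwards, with $\delta$ small and fixed. As $\tau\to0$, (8) equals
$$\pm\tfrac12\delta^2\tau^2m_0(w_1,w_2)+O(\tau^3).$$
Hence $m_0(w_1,w_2)=0$. Loops supported in $[1-\tau,1]$ treat $m_1$ in the same way. This proves i).

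For loops in $F$ we have $\Psi_1=0$. Adding the two expressions (8) gives $\Psi_3\ge0$, and by homogeneity this holds for all loops in $F$. Reversing a loop changes the sign of $\Psi_3$, so $\Psi_3=0$. Therefore the Pfaff form $R(x,x,dx)$ is closed on the relative interior of $F$. By the Jacobi identity, its differential at $x$ is $3R(x,\cdot,\cdot)$. This proves ii).

*Step 3: an estimate for loops.* Now assume the conditions of the theorem. Let $P_0,P_1$ be associated with $m_0,m_1$. Let $y$ be a loop in $K$ with $|y'|\le\varepsilon\le1$, so that $|y|\le\varepsilon\min(t,1-t)$. By (6),
$$N:=\int_0^1[(1-t)|P_0y|+t|P_1y|]dt\le c\,\Psi_1(y).$$
By (7),
$$\int_0^1(1-t)m_0(y,y')dt=\int_0^1[m_0(y,P_0y)+(1-t)m_0(P_0y,2y'-P_0y')]dt.$$
This has modulus at most $c\varepsilon N$. The same bound holds for $\int_0^1tm_1(y,y')dt$.

Put $P=P_0+P_1-P_0P_1$ and $\bar y=y-Py$. Then $\int_0^1|y||Py|dt\le\varepsilon N$, and both $\bar y$ and $v$ lie in the span of $F$. Expand $R(y,y,v)$ and $R(y,y,y')$ using $y=\bar y+Py$. By ii), each surviving term contains a factor $Py$, except $R(\bar y,\bar y,Py')$, which acquires one after integration by parts. So both integrals have modulus at most $c\varepsilon N$. We can therefore fix $\varepsilon>0$ such that, for these loops,
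$$|\Psi_2(y)|+|\Psi_3(y)|\le\Psi_1(y).\tag9$$

*Step 4: sufficiency.* Take a polynomial $f_0$ with multiplier $\lambda$, with $\Theta(v,v,v)=0$, and with
$$Q(u)=\langle u,v\rangle\big(2\mu(u)-\Omega(u,v)\big)+|u^\perp|^2.$$
By (2), $d(X_vf_0)(0)=\mu$, so (8) holds with the given forms $m_0,m_1$.

On $V$, the form $\mu$ is a combination of the coordinates $u^a$ with $a\in I$, $\lambda_a>0$. Thus $|\mu|\le c\,\xi$ on $K$, and
$$\xi(u)+\tfrac12Q(u)\ge\tfrac12|u^\perp|^2\quad\text{for small }u\in K.$$
Since $Q(u)=|u^\perp|^2$ on $C$, only curves tangent to $\pm v$ need attention. Reparametrize such a curve so that $\gamma=\pm tv+y$, with $y\perp v$. Then $y(t)\in K$ and $y'(0)=0$.

For small $T$ we have $|y'|\le\varepsilon$ on $[0,T]$. Put $w=y(T)$ and close up $y|_{[0,T]}$ by the segment from $w$ to $0$, run at speed $\varepsilon$. This takes time $|w|/\varepsilon\le T$. By (8), (9) and homogeneity, the prolonged path $\pm tv+y$ has $\Psi\ge0$. Comparing it by (3) with $\gamma$ stopped at $T$, we obtain $\Psi(\gamma|_{[0,T]})\ge-cT^2|w|$. Consequently
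$$f_0(\alpha(T))-f_0(0)\ge\tfrac12|w|^2-cT^2|w|-cT^4\ge-c_1T^4,$$
with $c_1$ independent of the curve. As $|\alpha(T)|/T\to1$, the polynomial $f_0+(c_1+1)|x|^4$ has a $\hat\Gamma_1$-minimum and $Q(v)=0$. ∎

For smooth forms, let $H^{(3)}$ be spanned by the values at $x_0$ of the fields $X_u$, $u\in H$, and of their brackets of lengths two and three. The equality $H^{(3)}=\mathbf R^n$ means that the system $\omega^1=\dots=\omega^q=0$ has degree of nonholonomy at most three at $x_0$.

**3.4. Corollary.** *Let $f\in C^2$ have multiplier $\lambda$. Condition (S) is necessary and sufficient for a $\hat\Gamma_1$-minimum in each of the following cases:*

*a) $\Omega|_H\ne0$;*

*b) $\lambda_a>0$ for all $a\in I$, and $\Omega|_V\ne0$;*

*c) the data are smooth, $\lambda_a>0$ for all $a\in I$, and $\xi|_{H^{(3)}}\ne0$.*

**Proof.** Property (G) implies vanishing on $H$, so a) follows from Theorem 3.2. In b) and c) we have $C=H$, and b) also follows from Theorem 3.2. In c), a vector of $Z_1^\infty$ would force $\Omega$ and $R$ to vanish on $H$, by Theorem 3.3. Since $\Omega(u,w)=\xi([X_u,X_w](0))$, this would give $\xi|_{H^{(3)}}=0$. ∎

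When $J=\emptyset$ we have $V=\mathbf R^n$. So the sufficient condition of Theorem 1.2 characterizes the $\hat\Gamma_1$-minima as soon as all active multipliers are positive and $\sum\lambda_ad\omega^a(x_0)\ne0$.

**3.5. Theorem.** *Consider a smooth Pfaff system ($I=\emptyset$, $q<n$). The following are equivalent:*

*a) a smooth function with $df(x_0)\ne0$ has a $\hat\Gamma_1$-minimum at $x_0$ iff it has a multiplier and satisfies (S);*

*b) $H^{(3)}=\mathbf R^n$.*

**Proof.** Proposition 2.2 and Corollary 3.4 c) show that b) implies a). If b) fails, take $\xi\ne0$ vanishing on $H^{(3)}$. It vanishes on $H=K=V$, so it has the form $\sum\lambda_a\omega^a(x_0)$. Theorem 3.3, with $\mu=0$, gives $Z_1^\infty=H\setminus\{0\}\ne\emptyset$. ∎

**Examples.** In each case $x_0=0$.

1) For $dz-y^2dx=0$ we have $H^{(3)}=\mathbf R^3$. The function $z+y^2+x^4$ violates (S), so it has no $\hat\Gamma_1$-minimum. It does have a $\hat\Gamma_2$-minimum, since $z=O(t^5)$ along $C^2$ integral curves tangent to the $x$-axis.

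2) The equation $dz-xy^2dx=0$ has degree of nonholonomy four. The function $z+y^2$ has a $\hat\Gamma_1$-minimum, because $z\ge0$ for small $t$ when $x'(0)\ne0$, and $Q(\alpha'(0))>0$ otherwise. This minimum is not even strict along the $x$-axis.

3) In $\mathbf R^4$, take the inequality forms $dx^1,dx^2,dx^3$, the equation $dx^4=x^1dx^2+x^2dx^3+x^3dx^1$, and $\xi=dx^4$. Here $H=\{0\}$, and Corollary 3.4 does not apply. The inequality in (G) forces $v^1=v^2=v^3$, and then $F(\Omega,v)=K$, on which $\Omega\ne0$. By Theorem 3.2, (S) is nevertheless necessary.

## 4 Extremum along regular $C^2$ curves

For $v\in C$ put $I_v=\{a\in I\mid v^a=0\}$ and $H_v=\{w\in V\mid w^a=0,\ a\in I_v\}$.

**4.1. Theorem.** *Let the forms be smooth. A vector $v\in C\setminus\{0\}$ belongs to $Z_2^\infty$ iff*

*a) $v\notin H$ and $\Omega(v,\cdot)=0$ on $H_v$, or*

*b) $v\in H$ and $\Omega(v,\cdot)=0$ on $V$.*

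*In particular, if $I=\emptyset$, then $Z_2^\infty=\emptyset$ iff $\Omega|_H$ is nondegenerate.*

**Proof.** *Necessity.* Let a smooth $f$ have a $\hat\Gamma_2$-minimum with $Q(v)=0$, and let $w\in H_v$. Since $\lambda_a=0$ for $a\in I\setminus I_v$, we have $v+sw\in C$ for small $|s|$. Hence $Q(v,w)=0$. For $\gamma=tv+t^2w$, Lemma 2.1 gives
$$0\le f(\alpha(t))-f(0)=\tfrac16[\Omega(v,w)+\Theta(v,v,v)]t^3+O(t^4).$$
As $w$ ranges over a vector space, $\Omega(v,w)=0$.

If $v\in H$, the choices $\pm v$ and $w=0$ give $\Theta(v,v,v)=0$. For $w\in K$ consider the $C^2$ paths $\pm tv+\eta(t)w$, where $\eta(t)=t^{5/2}\sin^2(\ln t)$. At the times $T=e^{-j\pi}$, formulas (1), (3) and (5) give
$$f(\alpha(T))-f(0)=\pm\,\Omega(w,v)\,T^{7/2}\int_0^1\eta\,dt+O(T^4).$$
Thus $\Omega(w,v)=0$.

*Sufficiency.* In both cases below $Q(u)\ge|u^\perp|^2$ on $K$, so only curves tangent to $\mathbf Rv$ matter.

*Case a).* Put $l(u)=\sum_{a\in I_v}u^a$ and $b(u)=\sum_{a\in I}u^a$, so that $b(v)>0$. Choose a polynomial $f$ with multiplier $\lambda$ and
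$$Q(u)=|u^\perp|^2+Mb(u)l(u),\qquad\Theta(v,v,v)=1.$$
After a linear change of time, $\gamma'=v+2tw+o(t)$, where $w\in V$ and $w^a\ge0$ for $a\in I_v$. The hypothesis gives $|\Omega(v,w)|\le c\,l(w)$. By Lemma 2.1,
$$f(\alpha(t))-f(0)\ge\tfrac16[3Mb(v)l(w)+\Omega(v,w)+1]t^3+o(t^3).$$
If $3Mb(v)\ge c$, this is positive for small $t>0$.

*Case b).* Choose a polynomial $f_0$ with multiplier $\lambda$, $Q(u)=|u^\perp|^2$ and $\Theta(v,v,v)=0$. Reparametrize so that $\gamma=\pm tv+y$, $y\perp v$, $y'=2tw+o(t)$. Then $\Omega(\gamma,\gamma')=\Omega(y,y')=o(t^3)$. By (1) and (3), for small $t$,
$$f_0(\alpha(t))-f_0(0)\ge\big(\tfrac12|w|^2-c|w|-c\big)t^4\ge-c_1t^4,$$
with $c_1$ independent of the curve. The function $f_0+(c_1+1)|x|^4$ is as required. ∎

**Remark.** For objectives of class $C^2$ only, $Z_2^2=C\setminus\{0\}$ for any $C^1$ forms. Indeed, along a $C^2$ curve the integral in (1) is $O(t^3)$. So one may take $f_0+h(|x|)+|x|^{5/2}$, where $f_0$ has $Q(u)=|u^\perp|^2$ and $h$ is as in the proof of Theorem 3.2.

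## 5 Velocity constraints equivalent to point constraints

In degree of nonholonomy two, the $\hat\Gamma_1$-minima of every continuous function can be characterized. This includes the case $df(x_0)=0$, left aside in Theorem 3.5. With the coordinates of Section 2, put
$$G^a(x)=x^a+\frac12\sum_{j,k}\frac{\partial\omega^a_j}{\partial x^k}(0)x^jx^k,$$
$$U_\varepsilon=\{x\in D\mid|x|\le\varepsilon,\ G^a(x)\ge-\varepsilon|x|^2\ (a\in I),\ |G^a(x)|\le\varepsilon|x|^2\ (a\in J)\}.$$

**5.1. Theorem.** *Suppose the restrictions $d\omega^a(0)|_H$, $a=\overline{1,q}$, are linearly independent. A continuous function $f$ has a $\hat\Gamma_1$-minimum at $0$ iff $f\ge f(0)$ on $U_\varepsilon$ for some $\varepsilon>0$.*

**Proof.** The map $G=(G^1,\dots,G^q,x^{q+1},\dots,x^n)$ is a local diffeomorphism tangent to the identity. Each $G^a$ has $Q=0$. Identifying $\mathbf R^q$ with $\mathbf R^q\times\{0\}$, we obtain from (1)
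$$G(\mathcal E(\gamma))=\gamma(T)+A(\gamma)+o(L^2),\qquad A(\gamma)=\Big(-\frac12\int_0^Td\omega^a(0)(\gamma,\gamma')dt\Big)_{a\le q}.\tag{10}$$
The error is uniform and lies in $\mathbf R^q$. Along $\alpha\in\hat\Gamma_1$ we have $A=o(t^2)$, so $\alpha(t)\in U_\varepsilon$ for small $t$. This proves sufficiency.

For necessity we first construct loops. By hypothesis, the values of $A$ on triangles in $H$ span $\mathbf R^q$. Scaling one vertex and concatenating triangles, we obtain every value. Following a loop $y$ by $-y$ doubles $A$ and makes the mean value zero. So there are loops $y_a^\pm$ in $H$, with disjoint supports and zero means, such that $A(y_a^\pm)$ is $\pm$ the $a$-th basis vector. For $z\in\mathbf R^q$ put
$$y_z=\sum_a\Big(\sqrt{\max(z^a,0)}\,y_a^++\sqrt{\max(-z^a,0)}\,y_a^-\Big).$$
Then $|y_z'|\le c|z|^{1/2}$ and, by (5), $A(tu+y_z)=z$ for every $u$.

Suppose $0$ is a $\hat\Gamma_1$-minimum point, but $f(x_j)<f(0)$ at points $x_j\in U_{1/j}$. With $s_j=|x_j|$, we can write
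$$G(x_j)=s_ju_j+s_j^2z_j,\qquad u_j\in K,\quad z_j\in\mathbf R^q,\quad z_j\to0.$$
Along a subsequence, $u_j\to v\in K$ with $|v|=1$. Take $\varepsilon$ from Lemma 2.3, and $\delta>0$ such that $|y_z'|\le\varepsilon/2$ for $|z|\le\delta$. By (10),
$$G\big(\mathcal E(s_j(tu_j+y_z))\big)=s_ju_j+s_j^2(z+\varphi_j(z)),$$
where the continuous maps $\varphi_j$, with values in $\mathbf R^q$, tend to $0$ uniformly on the ball $|z|\le\delta$.

For large $j$, the map $z\mapsto z_j-\varphi_j(z)$ sends this ball into itself. By Brouwer's theorem it has a fixed point $z$, and then $\mathcal E(s_j(tu_j+y_z))=x_j$. Rescaled to $[0,s_j]$, this path satisfies the hypotheses of Lemma 2.3. Hence $f(x_j)\ge f(0)$, a contradiction. ∎

## References

[1] C. Udrişte, O. Dogaru, M. Ferrara and I. Ţevy, *Extrema with Constraints on Points and/or Velocities*, Balkan J. Geom. Appl. 8, no. 1 (2003), 115-123.

[2] C. Udrişte, O. Dogaru, M. Ferrara and I. Ţevy, *Nonholonomic Optimization*, in Recent Advances in Optimization, Springer, 2006.

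[3] C. Udrişte, M. Constantinescu, I. Ţevy and O. Dogaru, *Lagrange and Wolf Dualities in Nonholonomic Optimization*, arXiv:1506.04574.

[4] B. S. Goh, *Necessary Conditions for Singular Extremals Involving Multiple Control Variables*, SIAM J. Control 4 (1966), 716-731.

[5] M. S. Aronna, F. Bonnans and B. S. Goh, *Second Order Analysis of Control-Affine Problems with Scalar State Constraint*, arXiv:1411.1719.

[6] F. Boarotto, R. Monti and F. Palmurella, *Third Order Open Mapping Theorems and Applications to the End-Point Map*, arXiv:1907.11016.

[7] P. Soravia, *A Degenerate Elliptic Equation for Second Order Controllability of Nonlinear Systems*, arXiv:1911.11628.

[8] H. J. Sussmann, *A General Theorem on Local Controllability*, SIAM J. Control Optim. 25 (1987), 158-194.

[9] O. Dogaru, I. Ţevy and C. Udrişte, *Extrema Constrained by a Family of Curves and Local Extrema*, J. Optim. Theory Appl. 97 (1998), 605-621.

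[10] N. Juillet and M. Sigalotti, *Pliability, or the Whitney Extension Theorem for Curves in Carnot Groups*, Anal. PDE 10 (2017), 1637-1661.

[11] L. Sacchelli and M. Sigalotti, *On the Whitney Extension Property for Continuously Differentiable Horizontal Curves in Sub-Riemannian Manifolds*, arXiv:1708.02795.
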